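# Heavy-Traffic Exponents for Regeneration and Regret in Downlink Meta-Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract—** Song, de Veciana and Shakkottai select among downlink schedulers with a bandit algorithm that switches only when all queues are empty. An M/M/1 calculation leads them to suggest that its regret scales as $1/(1-\rho)$ at load $\rho$, and they leave the multi-user case open. We study this question for i.i.d. finite-state channels and bounded, non-degenerate i.i.d. arrivals whose rate approaches a positive Pareto point of the capacity region. Suppose that the normal cone there has dimension at most two, or that all its nonzero vectors are strictly positive. We prove that the shortest mean regeneration cycle over all causal schedulers is $(1-\rho)^{-p^*+o(1)}$, where $p^*$ solves a variational problem for subharmonic functions on a cone. At a two-user corner, $p^*$ is one plus a ratio of two angles. For any pool of candidates with light-tailed cycles, and for worst-case rewards with constant gaps, every consistent meta-policy then has asymptotic regret at least $(1-\rho)^{-\max(p^*,2)+o(1)}\log\tau$, even if it may drop packets. Suitable pools attain this exponent. Two users with independent channels and arrivals realize every exponent in $[2,\infty)$.

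**Index Terms—** Bandit Algorithms, Lower Bounds, Wireless Scheduling, Heavy Traffic, Regenerative Processes

## I. INTRODUCTION

A meta-scheduler learns online which of several schedulers suits a deployment. In the framework of [1], it changes scheduler only when the system regenerates, either because all queues empty or because it interrupts the cycle and discards the backlog. The regret obtained there is poly-logarithmic in the horizon $\tau$, with constants that depend on the cycle lengths.

These constants matter most at high load. Remark 6 of [1] estimates their growth as $1/(1-\rho)$ from a single M/M/1 queue, and the multi-user system is examined only numerically. One could hope that well-chosen candidates, a better interruption rule or a better default policy would keep the growth mild.

We show that in general they cannot. Near a corner of the capacity region, several constraints are almost tight. Each carries its own workload, which a scheduler can increase but only chance can reduce. Regeneration requires all of them to vanish together. The waiting time for this event is a power of $1/(1-\rho)$, and the power depends on both the shape of the corner and the covariance of the noise.

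### A. Contribution

All results assume the model of Section II. The matching bounds also need the boundary point to be *regular* (Definition 1). This always holds for two users, and it holds for any number of users if one is served per slot and rates never vanish.

- *Fastest regeneration:* We determine the exponent $p^*$ of the shortest mean cycle. The lower bound covers causal schedulers with unlimited memory and full knowledge of the statistics. A Markovian scheduler attains it.
- *Regret:* For worst-case rewards with constant gaps, the best load exponent of the coefficient of $\log\tau$ is $\max(p^*,2)$. The optimum is taken over pools with light-tailed cycles and over consistent meta-policies.
- *Explicit exponents:* We give a closed form when the normal cone is two-dimensional, and show that it is unbounded for two users. In the classical ON/OFF model with $u$ users, we give instances whose lower-bound exponent is arbitrarily close to $u$.

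### B. Related Work

**Bandits and Queues.** The model of [1] builds on the renewal bandits of Cayci, Eryilmaz and Srikant [2]; see also [3]. These works take cycle distributions as given. Freund, Lykouris and Weng [4] relate the cost of learning service rates to the traffic slack. Our regret arguments use the change of measure of Lai and Robbins [5], in the form given in [6], and the robust UCB algorithm of [7].

**Heavy Traffic.** Scaled queue lengths under MaxWeight have been analyzed when the normal is unique [8], [9] and when it is not [10]. Those results do not determine how often the system is exactly empty. Our reduction to a workload follows Harrison and Van Mieghem [11].

**Processes in Cones.** The closest results concern uncontrolled processes. Varadhan and Williams [12] identified the parameter $\alpha$ that governs reflected Brownian motion near the tip of a wedge, and [13] used the associated harmonic functions for reflected random walks. Our two-dimensional exponent is $2-\alpha$ for a particular pair of reflection directions. Flatto and Hahn [14] solved a two-server fork-join queue, whose empty probability in the symmetric case is $(1-\rho)^{3/2}$. Survival exponents in higher dimensions are treated in [15].

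Our drift estimate is of Lamperti type [16]. Defining an exponent through homogeneous sub- or supersolutions is familiar from nonlinear elliptic equations [17]. To our knowledge, the optimization over all schedulers and its consequences for regret are new.

### C. Notation

We write $\epsilon=1-\rho$, $|\cdot|$ for the Euclidean norm, $\Delta$ for the Laplacian and $\mathbf 1$ for the all-ones vector. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Positive constants $c$ and $B$ may change between occurrences, but never depend on $\epsilon$ or on the scheduler. All statements are for sufficiently small $\epsilon$, and $o(1)$ in an exponent refers to $\epsilon\to0$.

## II. MODEL SETTINGS

### A. Traffic and Service Model

There are $u$ users. The channel states $S[t]$ are i.i.d. on a finite set. In state $s$, the scheduler chooses a service vector from a finite set $\mathcal X(s)\subset\mathbb Z_+^u$ that is closed under lowering coordinates. Serving one user per slot corresponds to $\mathcal X(s)=\{je_i:0\le j\le s_i,\ 1\le i\le u\}$. The queues evolve as
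$$Q[t+1]=(Q[t]+A[t]-X[t])^+,\qquad X[t]\in\mathcal X(S[t]).$$
A *scheduler* is any causal, possibly randomized, rule for choosing $X[t]$. A *static rule* uses only $S[t]$ and fresh randomness. The means of the static rules form the capacity region $\mathcal C$, a polytope.

Arrivals are i.i.d. and independent of the channels. At load $\rho$, the vector $A[t]$ is obtained from a reference vector $A^\circ\in\{0,\dots,\bar a\}^u$ by keeping each packet independently with probability $\rho$. Let $\lambda=\mathbb E A^\circ$, and define the normal cone
$$\mathcal N=\{y:\ y\cdot(\lambda-\mu)\ge0\ \text{ for all }\mu\in\mathcal C\}.$$

**Assumption 1.** *The vector $\lambda$ is strictly positive and lies in $\mathcal C$. The cone $\mathcal N$ contains a strictly positive vector, so that $\lambda$ is a Pareto point. Moreover, $\mathbb P(A^\circ=0)>0$ and $\operatorname{Cov}(A^\circ)$ is positive definite.*

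This assumption is in force throughout. Let $m=\dim\mathcal N$.

**Definition 1 (Regular Point).** *The point $\lambda$ is regular if $m\le2$, or if every nonzero vector of $\mathcal N$ is strictly positive.*

Suppose one user is served per slot and all rates are always positive. A rule that maximizes a nonzero $y\ge 0$ with $y_i=0$ never serves user $i$, so its mean is not $\lambda$. Hence every point satisfying Assumption 1 is regular in this case.

### B. Regenerative Dynamics

A cycle starts with empty queues. It ends with the first slot $t$ for which $Q[t]+A[t]\ne0$ and $Q[t+1]=0$. We write $C$ for its length, and define
$$\bar C(\rho)=\inf\mathbb E[C],$$
where the infimum is over all schedulers.

### C. Meta-Scheduler and Regret

A *pool* is a finite list of at least two schedulers, called arms, each of which restarts with every cycle. We consider pools whose cycle lengths $C_k$ have exponential tails, as Assumption 2 of [1] requires of stable arms.

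A *reward assignment* gives each arm nonnegative per-slot rewards. Cycle lengths and rewards are i.i.d. across cycles, and the first $j$ rewards of a cycle sum to at most $j$. This is Assumption 1 of [1] with $\bar r=1$. If $U_k$ is the total reward of a cycle, the rate of arm $k$ is $r_k=\mathbb EU_k/\mathbb EC_k$. We take the best arm $k^*$ to be unique, and write $\delta_k=r_{k^*}-r_k$.

Before each cycle, a *meta-policy* chooses an arm and a threshold in $\mathbb N\cup\{\infty\}$. A cycle that has not ended by the threshold is interrupted, and its backlog is dropped. The regret $\mathrm{Reg}[\tau]$ is the expected loss of reward over $\tau$ slots, relative to running arm $k^*$ without interruption. A meta-policy is *consistent* if $\mathrm{Reg}[\tau]\le o(\tau^a)$ for every $a>0$ and every reward assignment. It may know everything except the reward assignment.

## III. THE REGENERATION EXPONENT

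Let $\mathcal T$ be the cone generated by $\lambda-\mathcal C$. It is polyhedral, it contains $\mathbb R_+^u$, and its dual cone is $\mathcal N$. Fix a static rule $X^\circ$ with mean $\lambda$. For each $y\in\mathcal N$ this rule maximizes $\mathbb E[y\cdot X]$, so it maximizes $y\cdot x$ in every channel state. Therefore
$$X^\circ-x\in\mathcal T\quad\text{for all }x\in\mathcal X(S),\ \text{almost surely}.\tag{1}$$

Put $\Sigma=\operatorname{Cov}(A^\circ)+\operatorname{Cov}(X^\circ)$. Choose an $m\times u$ matrix $\Gamma$ whose rows form a basis of $\operatorname{span}\mathcal N$, with $\Gamma\Sigma\Gamma^\top=\mathrm{Id}$. Its kernel is $\mathcal T\cap(-\mathcal T)$. Define two cones in $\mathbb R^m$,
$$\mathcal K=\Gamma\mathbb R_+^u\ \subseteq\ \mathcal P=\Gamma\mathcal T.$$
Both are pointed and have nonempty interior. Fix $n$ in the relative interior of $\mathcal N$, and define a linear function by $\ell(\Gamma q)=n\cdot q$. Then $n$ is strictly positive, and $\ell(a)\ge c|a|$ on $\mathcal P$.

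The actual departures in a slot belong to $\mathcal X(S[t])$. By (1), the *workload* $W=\Gamma Q\in\mathcal K$ satisfies, under every scheduler,
$$W[t+1]=W[t]+Z[t]+I[t],\qquad Z[t]=\Gamma(A[t]-X^\circ[t]),\qquad I[t]\in\mathcal P.\tag{2}$$
Both increments are bounded. The $Z[t]$ are i.i.d. and independent of the past, with $\mathbb EZ=-\epsilon\Gamma\lambda$ and $\mathbb EZZ^\top\to\mathrm{Id}$. The scheduler controls only the push $I[t]$.

Let $g_p(v)=v^{2-p}/(2-p)$ for $p\ne2$, and $g_2(v)=\log v$.

**Definition 2 (Gauge and Exponent).** *A gauge is a function $V:\mathcal K^\circ\to(0,\infty)$ that is homogeneous of degree one and satisfies $V(w')\ge V(w)$ whenever $w'-w\in\mathcal P$. The regeneration exponent is*
$$p^*=\sup\{p\ge1:\ g_p\circ V\text{ is subharmonic on }\mathcal K^\circ\text{ for some gauge }V\}.$$

A gauge is locally Lipschitz. Indeed, a point within distance $\eta$ of $w\in\mathcal K^\circ$ lies between $(1-B\eta)w$ and $(1+B\eta)w$ in the order defined by $\mathcal P$, locally uniformly in $w$. The admissible values of $p$ form an interval, because $g_{p'}\circ g_p^{-1}$ is convex and increasing for $p'<p$.

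We call a gauge *smooth* if it extends to a positive homogeneous $C^3$ function on an open cone containing $\mathcal K\setminus\{0\}$. In that case
$$\Delta(g_p\circ V)=V^{-p}\big(V\Delta V-(p-1)|\nabla V|^2\big),\tag{3}$$
and we define its *order* by
$$d(V)=1+\min_{\mathcal K\setminus\{0\}}\frac{V\Delta V}{|\nabla V|^2}\ \le\ p^*.$$

The intuition is that pushes cannot lower $V(W)$, while the noise repels it from zero at least as strongly as in a Bessel process of dimension $d(V)$. The drift confines the workload only at distance $1/\epsilon$, which suggests a return time of at least $\epsilon^{-d(V)}$.

## IV. MAIN RESULTS AND DISCUSSION

### A. Key Lemmas

The first lemma turns a smooth gauge into a lower bound for every scheduler.

**Lemma 1.** *Let $p=1$, or let $1<p<d(V)$ for some smooth gauge $V$. Under every scheduler, $\mathbb EC\ge c\epsilon^{-p}$. The same bound holds for the expected time to empty from any backlog with $|q|\ge B$.*

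*Proof.* See Appendix A. ∎

The second lemma shows that gauges are the only obstruction. Write $\bar p=p^*\vee2$.

**Lemma 2.** *For each load there is a scheduler, using only $(Q[t],S[t])$, such that*
$$\mathbb EC\le\epsilon^{-p^*-o(1)},\qquad \mathbb EC^2\le\epsilon^{-p^*-\bar p-o(1)},\qquad \mathbb P(C>t)\le Me^{-t/M}\ \ \text{for all }t,\tag{4}$$
*where $M\le\epsilon^{-\bar p-o(1)}$.*

*Proof.* The full proof is in Appendix B. We take the scheduler that minimizes a weighted time to empty, and examine its value function at all scales up to $1/\epsilon$. If the value were too large, rescaling at the worst scale would produce a monotone subharmonic limit. Averaging that limit over dilations would give a gauge with an exponent above $p^*$. ∎

The third lemma closes the gap between smooth and general gauges.

**Lemma 3.** *The following statements hold.*

1. *We have $1\le p^*<\infty$. If $m=1$, then $p^*=1$. If $m\ge2$, some smooth gauge has order greater than one.*
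2. *If $m=2$, let $\xi$ be the opening angle of $\mathcal K$, and $\varphi$ that of the dual cone of $\mathcal P$. Then $p^*=1+\varphi/\xi$.*
3. *If $\lambda$ is regular, then $p^*$ is the supremum of $d(V)$ over smooth gauges.*

*Proof.* See Appendix C. ∎

### B. Main Results

**Theorem 1.** *Under Assumption 1, if $\lambda$ is regular, then*
$$\bar C(\rho)=(1-\rho)^{-p^*+o(1)}.$$
*Without regularity, the upper bound remains valid, and $\bar C(\rho)=(1-\rho)^{-1+o(1)}$ if and only if $m=1$.*

*Proof.* Lemma 2 gives the upper bound. Lemma 1 and Lemma 3(3) give the lower bound. The last claim follows from Lemmas 1, 2 and 3(1). ∎

**Corollary 1.** *Under Assumption 1, let $u=2$, and let $\lambda$ be a corner of $\mathcal C$ whose two edges have outer normals $y$ and $y'$. Then*
$$p^*=1+\frac{\varphi}{\xi},\qquad \cos\varphi=\frac{y^\top\Sigma y'}{\sqrt{(y^\top\Sigma y)(y'^\top\Sigma y')}},\qquad \cos\xi=\frac{-\Sigma_{12}}{\sqrt{\Sigma_{11}\Sigma_{22}}}.$$

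*Proof.* Here $\Gamma^\top\Gamma=\Sigma^{-1}$. The edges of $\mathcal K$ are $\Gamma e_1$ and $\Gamma e_2$, and those of the dual cone of $\mathcal P$ are $\Gamma^{-\top}y$ and $\Gamma^{-\top}y'$. Apply Lemma 3(2). ∎

Long cycles do not by themselves imply large regret, since a meta-policy can interrupt them. The next theorem shows that interruptions do not improve the worst-case exponent.

**Theorem 2.** *Under Assumption 1, the following statements hold.*

1. *For every pool, there is a reward assignment with all gaps at least $1/8$ under which every consistent meta-policy satisfies*
$$\liminf_{\tau\to\infty}\frac{\mathrm{Reg}[\tau]}{\log\tau}\ \ge\ c\,\big(\bar C(\rho)\vee(1-\rho)^{-2}\big).$$
*If $\lambda$ is regular, the right side is $(1-\rho)^{-\bar p+o(1)}$.*

2. *Suppose that $\lambda$ is regular and that every arm satisfies (4). Then there is a meta-policy, which uses the first two moments of the cycle lengths and never interrupts, such that for every reward assignment*
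$$\limsup_{\tau\to\infty}\frac{\mathrm{Reg}[\tau]}{\log\tau}\ \le\ (1-\rho)^{-\bar p-o(1)}\sum_{k\ne k^*}\frac1{\delta_k}.$$

*Proof.* See Appendix D. The lower bound places the informative rewards late in the cycles of one arm, where an early interruption cannot reveal them. ∎

**Remark 1.** Part 1 applies to any consistent refinement of the algorithm in [1], whatever its confidence bounds and thresholds. It concerns the worst case over the reward class of [1]. We make no such claim for a particular reward, such as mean delay.

**Remark 2.** Corollary 1 of [1] avoids packet drops by running MaxWeight until the queues empty. By Lemmas 1 and 3, at a regular point and for any $p<p^*$, every replacement for MaxWeight needs $c\epsilon^{-p}$ slots on average to clear a backlog above a fixed constant. This cost does not depend on the rewards.

## V. EXAMPLES

### A. Two users and an arbitrary exponent

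One user is served per slot. User 1 has rate $0$ or $2$ with equal probability, and user 2 has constant rate $2$. Thus
$$\mathcal C=\{\mu\ge0:\ \mu_1\le1,\ \mu_1+\mu_2\le2\}.$$
Let $A_1^\circ$ and $A_2^\circ$ be independent, taking the values $0,1,2$ with probabilities $s/2,\,1-s,\,s/2$, where $0<s\le1$.

Then $\lambda=(1,1)$ is a corner with normals $(1,0)$ and $(1,1)$. We have $X^\circ=(S_1,2-S_1)$ and
$$\Sigma=\begin{pmatrix}1+s&-1\\-1&1+s\end{pmatrix}.$$
Corollary 1 gives $\cos\xi=1/(1+s)$ and $\cos\varphi=\sqrt{s/(2+2s)}=\sin(\xi/2)$. Hence $\varphi=(\pi-\xi)/2$, and
$$p^*=\frac12+\frac{\pi}{2\arccos\frac1{1+s}}.$$

| Arrival variance $s$ | 1 | 0.1 | 0.01 |
|---|---|---|---|
| Cycle and regret exponent | 2 | 4.16 | 11.65 |

As $s$ ranges over $(0,1]$, the exponent takes every value in $[2,\infty)$. In this family, smoother traffic gives a larger exponent. No fixed power of $1/(1-\rho)$ bounds the worst-case regret, even for two users with at most two arrivals each per slot.

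### B. Many users with ON/OFF channels

Consider the model of [18], with one user served per slot, unit rates, independent Bernoulli arrivals and independent ON/OFF channels. Let user $i$ be ON with probability $\pi_i=\theta^{u+1-i}$, and set $\lambda_i=\pi_i\prod_{j<i}(1-\pi_j)$. This is the mean of the rule that serves the lowest-numbered ON user. Hence $\mathcal N\supseteq\{y_1\ge\dots\ge y_u\ge0\}$ and $m=u$.

Here $\Sigma=\operatorname{diag}(2\lambda_i-\lambda_i^2)-\lambda\lambda^\top$. In the coordinates $x_i=q_i/\sqrt{2\lambda_i}$, this covariance tends to the identity as $\theta\to0$. Take $V=|x|+\eta\sum_ix_i$. Then
$$\frac{\eta}{\sqrt{2\lambda_i}}\le\frac{\partial V}{\partial q_i}\le\frac{1+\eta}{\sqrt{2\lambda_i}}.$$
For small $\theta$ these derivatives decrease in $i$, so $\nabla_qV\in\mathcal N$ and $V$ defines a smooth gauge. Its order tends to $u$ as $\theta\to0$ and then $\eta\to0$, since $|x|\,\Delta|x|=u-1$.

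By Lemma 1 and Theorem 2(1), for every $p<u$ some such system forces both the mean cycle and the worst-case coefficient of $\log\tau$ to be at least $c(1-\rho)^{-p}$. This conclusion does not need regularity.

## VI. CONCLUSION

Mean cycles of order $(1-\rho)^{-1+o(1)}$ are possible exactly when the normal direction is unique. At other regular points, the best exponent is determined by the cones $\mathcal K$ and $\mathcal P$, and it can be arbitrarily large. Such points form a lower-dimensional part of the boundary, but any guarantee stated in terms of the load alone must cover them.

When $m\ge3$ and some nonzero normal has a zero coordinate, Lemmas 1 and 2 still apply, but we have not shown that their exponents agree.

## APPENDIX A: PROOF OF LEMMA 1

Suppose first that $1<p<d(V)$. After adding a small multiple of $\ell$ to $V$, we still have $p<d(V)$. We also have $a\cdot\nabla V\ge c|a|$ for all $a\in\mathcal P$, on a conic neighborhood of $\mathcal K\setminus\{0\}$. The increments in (2) are bounded, so for large $w\in\mathcal K$,
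$$V(w+Z+I)\ge V(w+Z).$$

Put $F=g_p\circ V$. Its derivatives of order $j=1,2,3$ are $O(|w|^{2-p-j})$, and (3) gives $\Delta F\ge c|w|^{-p}$. Recall that $\mathbb EZ=O(\epsilon)$ and $\mathbb EZZ^\top\to\mathrm{Id}$. By Taylor's theorem, there is a constant $v_0$ such that, whenever $V(w)\ge v_0$,
$$\mathbb EF(w+Z)-F(w)\ \ge\ c|w|^{-p}-B\epsilon|w|^{1-p}\ \ge\ -B\epsilon^p.$$
The last step holds because the middle expression is negative only when $|w|\ge c/\epsilon$.

Let $\Phi=g_p(V\vee v_0)-g_p(v_0)$, with $\Phi(0)=0$. This function is nonnegative and Lipschitz on $\mathcal K$. Its conditional drift is nonnegative where $V<v_0$, and at least $-B\epsilon^p$ elsewhere. Hence $\Phi(W[t])+B\epsilon^pt$ is a submartingale with bounded increments. For $p=1$, the same holds with $\Phi=\ell$, directly from (2).

Let $T$ be the time to empty from $q$. If $\mathbb ET<\infty$, optional stopping gives $B\epsilon^p\,\mathbb ET\ge\Phi(\Gamma q)$. The right side is at least $c$ once $|q|\ge B$. This proves the second claim.

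At $\rho=1$, the variable $\ell(Z)$ has mean zero and positive variance. Therefore $\mathbb P(\ell(Z)\ge c)\ge c$ for small $\epsilon$. With probability at least $c^j$, this event occurs in each of the first $j$ slots of a cycle. By (2), the cycle is then still running and $\ell(W)\ge cj$. Taking $j$ to be a large constant and applying the second claim proves the first. ∎

## APPENDIX B: PROOF OF LEMMA 2

**Step 1: A control problem.** For a small constant $\theta>0$, let
$$\kappa(q)=\frac1u\sum_i\cosh(\theta\epsilon q_i)\ \ge1.$$
Let $h(q)$ be the least value of $\mathbb E_q\sum_{t<T}\kappa(Q[t])$, where $T$ is the hitting time of $0$. Here the service vector may depend on the past and on $S[t]$, but not on $A[t]$.

Costs are nonnegative and action sets are finite. In this setting, value iteration from zero converges to the optimal cost, which solves the Bellman equation, and a minimizing stationary rule is optimal [19]. Thus $h(0)=0$ and
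$$h(q)=\kappa(q)+\mathbb E_S\min_{x\in\mathcal X(S)}\mathbb E_A\,h\big((q+A-x)^+\big),\qquad q\ne0.\tag{5}$$
Value iteration also shows that $h$ is nondecreasing in each coordinate. Define
$$H(r)=h(\lfloor r\rfloor\mathbf 1),\qquad L=1+u\bar a,\qquad \omega(r)=H(Lr)-H(r).$$

**Step 2: The largest scales.** We claim that, for every $\eta>0$,
$$h(q)\le H(\eta/\epsilon)+B_\eta\,\epsilon^{-2}\kappa(q).\tag{6}$$

Use the static rule $X^\circ$. Each variable $Y_i=A_i-X_i^\circ$ is bounded and has mean $-\epsilon\lambda_i$. For small $\theta$, this gives $\mathbb Ee^{\theta\epsilon Y_i}\le1-c\epsilon^2$ and $\mathbb Ee^{-\theta\epsilon Y_i}\le1+B\epsilon^2$. Since $\cosh(z^+)\le\cosh z$,
$$\mathbb E_q\kappa(Q[1])\le(1-c\epsilon^2)\kappa(q)+B\epsilon^2.\tag{7}$$
From every state, a finite run of slots without arrivals empties the system with positive probability. Together with (7), this shows that $h$ is finite.

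Group the slots into blocks of length $t_1=\lceil\epsilon^{-2}\rceil$. By (7), a block starting at $q$ has expected cost at most $B\epsilon^{-2}\kappa(q)$. Also
$$\mathbb E_q\kappa(Q[t_1])\le(1-2\beta)\kappa(q)+B_0$$
for constants $\beta,B_0>0$.

On the set $\{\kappa\le B_0/\beta\}$, all queues are at most $B/\epsilon$. From this set, the block ends in the box $[0,\eta/\epsilon]^u$ with probability at least some $\gamma=\gamma(\eta)>0$. To see this, start from $\lceil B/\epsilon\rceil\mathbf 1$, which suffices by monotonicity. By Donsker's theorem, the rescaled queues converge to the coordinatewise reflection of a Brownian motion with drift $-\lambda$ and covariance $\Sigma$. Since $\Sigma$ is positive definite, this motion stays close to the path $B\mathbf 1-(B+1)t\mathbf 1$, $0\le t\le1$, with positive probability.

Set $\Psi=\kappa+B_0/\gamma$ outside the box, and $\Psi=0$ inside it. Considering separately the cases $\kappa(q)\le B_0/\beta$ and $\kappa(q)>B_0/\beta$, we obtain, for $q$ outside the box,
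$$\mathbb E_q\Psi(Q[t_1])\le\Psi(q)-\beta\kappa(q).$$
Summing over blocks bounds the expected cost of reaching the box by $B_\eta\epsilon^{-2}\kappa(q)$. This proves (6).

**Step 3: The smallest scale.** Let $r_0=\lceil\sqrt{\log(1/\epsilon)}\,\rceil$. From any nonzero state, serving the first nonempty queue lowers the total backlog with probability at least some $c_0>0$. Starting from $r_0\mathbf 1$, the system therefore empties within $ur_0$ slots with probability at least $c_0^{ur_0}$. During these slots the queues stay below $Lr_0\mathbf 1$, and $\kappa\le2$. Hence
$$H(r_0)\le2ur_0+(1-c_0^{ur_0})H(Lr_0).$$
Rearranging gives
$$H(r_0)\le c_0^{-ur_0}\big(2ur_0+\omega(r_0)\big)\le\epsilon^{-o(1)}\big(1+\omega(r_0)\big).\tag{8}$$

**Step 4: The intermediate scales.** Fix $p^*<p<p'$, with $p'<2$ if $p^*<2$. We claim that
$$\omega(r)\le B\,\epsilon^{-p'}r^{2-p'}\qquad\text{for all } r=r_0L^i\le1/\epsilon,\ i\ge0.\tag{9}$$

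Suppose not. Along some sequence $\epsilon\to0$, the maximum of $\omega(r)r^{-2}(\epsilon r)^{p'}$ over these scales tends to infinity. Let $r=r(\epsilon)$ attain it. Then $r\to\infty$ and $\omega(r)/r^2\to\infty$. Moreover $\epsilon r\to0$, because otherwise (6) would give $\omega(r)=O(r^2)$ along a subsequence. By maximality, for each fixed $j\ge0$ we eventually have
$$\omega(L^jr)\le L^{j(2-p')}\omega(r).$$

On $(0,\infty)^u$, define
$$f_\epsilon(x)=\frac{\big(h(\lfloor rx\rfloor)-H(r)\big)^+}{\omega(r)}.$$
Pass to a subsequence along which each $(H(L^jr)-H(r))/\omega(r)$ converges to a limit $a_j$. These limits satisfy
$$a_0=0,\qquad a_1=1,\qquad 0\le a_{j+1}-a_j\le L^{j(2-p')}.$$
The functions $f_\epsilon$ are eventually bounded on each compact set, uniformly in $\epsilon$. A further subsequence therefore converges weak-* on compact sets to a function $f\ge0$. By monotonicity of $h$, almost everywhere,
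$$f\le a_j\ \text{ on }(0,L^j]^u,\qquad f\ge a_j\ \text{ on }[L^j,\infty)^u.\tag{10}$$

Let $X$ be a static rule with mean $\mu$, and put $Y=A-X$. For $x$ in a compact set and small $\epsilon$, no queue is truncated at zero from the state $\lfloor rx\rfloor$, and $\kappa\le2$ there. Since $Y$ is integer-valued, (5) and Jensen's inequality give
$$f_\epsilon(x)\le\frac{2}{\omega(r)}+\mathbb Ef_\epsilon(x+Y/r).$$
For any smooth $\chi\ge0$ with compact support in $(0,\infty)^u$, it follows that
$$\int f_\epsilon(x)\,\mathbb E\big[\chi(x-Y/r)-\chi(x)\big]\,dx\ \ge\ -\frac{B}{\omega(r)}.$$
Multiplying by $r$ and passing to the limit gives the first inequality below. For the second, take $X=X^\circ$, multiply by $r^2$, and use $\epsilon r\to0$ and $r^2/\omega(r)\to0$. In the sense of distributions,
$$(\lambda-\mu)\cdot\nabla f\ge0\quad(\mu\in\mathcal C),\qquad \operatorname{tr}(\Sigma\nabla^2f)\ge0.\tag{11}$$

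We now average over dilations. There are two cases.

- If $p'<2$, put $b=0$. By (10), $f$ vanishes on $(0,1]^u$, is at least $1$ on $[L,\infty)^u$, and satisfies $f(x)\le B|x|^{2-p'}$.
- If $p>2$, put $b=\lim a_j\in[1,\infty)$. By (10), $0\le b-f(x)\le B\big(1\wedge(\min_ix_i)^{2-p'}\big)$, and $b-f=b$ on $(0,1]^u$.

In both cases the integral
$$F(x)=\int_0^\infty\big(f(tx)-b\big)\,t^{p-3}\,dt$$
converges in $L^1_{\rm loc}$. It is homogeneous of degree $2-p$ and satisfies (11). On compact sets, $(2-p)F$ is bounded above and bounded away from zero.

Replace $F(x)$ by the limit, as $t\downarrow0$, of its averages over $x+t(0,1)^u$. The limit exists because the averages are nondecreasing in $t$, and it changes $F$ only on a null set. This version is homogeneous and satisfies $F(x')\ge F(x)$ whenever $x'-x\in\mathcal T$.

Since $\ker\Gamma=\mathcal T\cap(-\mathcal T)$, we can write $F=\bar F\circ\Gamma$, where $\bar F$ is defined on $\mathcal K^\circ$ and is nondecreasing along $\mathcal P$. Thus $V=((2-p)\bar F)^{1/(2-p)}$ is a gauge. By (11) and $\Gamma\Sigma\Gamma^\top=\mathrm{Id}$, the function $g_p\circ V=\bar F$ is subharmonic. This contradicts $p>p^*$ and proves (9).

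**Step 5: Moments and tails.** Combine (8) with (9), and then sum (9) over the scales. Since $p'$ can be taken arbitrarily close to $p^*$,
$$H(r_0)\le\epsilon^{-p^*-o(1)},\qquad H(1/\epsilon)\le\epsilon^{-\bar p-o(1)}.$$
By (6), we have $h\le M_0\kappa$ for some $1\le M_0\le\epsilon^{-\bar p-o(1)}$.

Under the optimal rule, $\mathbb E_qT\le h(q)$. Hence
$$\mathbb E_qT^2\le2\,\mathbb E_q\sum_{t<T}(T-t)\le2\,\mathbb E_q\sum_{t<T}h(Q[t])\le2M_0h(q).$$
Equation (5) also gives $\mathbb E_qh(Q[1])\le(1-1/M_0)h(q)$ for $q\ne0$. Since $h\ge1$ away from zero,
$$\mathbb P_q(T>t)\le h(q)e^{-t/M_0}.$$

A cycle consists of a geometric wait for the first arrival, with bounded mean, followed by a passage to zero from a state $q\le\bar a\mathbf 1$. For such states $h(q)\le H(r_0)$. The three bounds in (4) follow, with $M$ a constant multiple of $M_0$. ∎

## APPENDIX C: PROOF OF LEMMA 3

**Claim (1).** The gauge $\ell$ has order one. If $m=1$, every gauge is linear, and (3) gives $p^*=1$. If $m\ge2$, then $V=\ell+\eta|w|$ is a smooth gauge for small $\eta>0$, and $\Delta V=\eta(m-1)/|w|>0$.

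For finiteness, let $p>2$ be admissible, so that $V^{2-p}$ is superharmonic. Fix a closed ball in $\mathcal K^\circ$ with center $w_0$. There are $\beta>0$ and $\theta<1$, independent of $V$, such that $\theta w_0-w\in\mathcal K$ on a fraction $\beta$ of the ball. On that part, $V(w)\le\theta V(w_0)$. The mean value inequality gives $1\ge\beta\theta^{2-p}$, which bounds $p$.

**Claim (2).** Use polar coordinates in which $\mathcal K$ is the sector $[0,\xi]$ and the dual cone of $\mathcal P$ is $[\psi_0,\psi_0+\varphi]$. Since $\mathcal K\subseteq\mathcal P$,
$$\xi-\pi/2\le\psi_0\le\pi/2-\varphi.\tag{12}$$
For a smooth function $V=re^{v(\theta)}$, the gradient has argument $\psi(\theta)=\theta+\arctan v'(\theta)$. Direct differentiation gives
$$\frac{V\Delta V}{|\nabla V|^2}=1+\frac{v''}{1+v'^2}=\psi'(\theta).\tag{13}$$

Choose $\psi(\theta)=\psi_0+\varphi\theta/\xi$. By (12), $|\psi(\theta)-\theta|<\pi/2$ at both ends of $[0,\xi]$, and hence throughout. Solving $v'=\tan(\psi-\theta)$ gives a smooth gauge of order $1+\varphi/\xi$.

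Conversely, suppose that $g_p\circ V$ is subharmonic for some gauge, with $p\ne2$. Average this function against a smooth density on rotations through angles in $(-\eta,\eta)$. On the sector $(\eta,\xi-\eta)$, the result is smooth and subharmonic. It has the form $g_p\circ V_\eta$, with $V_\eta$ positive and homogeneous of degree one. For small $\eta$, its gradient lies in the sector $[\psi_0-\eta,\psi_0+\varphi+\eta]$. By (3) and (13),
$$(p-1)(\xi-2\eta)\le\varphi+2\eta.$$
Letting $\eta\to0$ proves the claim, since the admissible values of $p$ form an interval.

**Claim (3).** The cases $m\le2$ were settled above. Suppose that all nonzero normals are strictly positive. Then $\mathcal K\setminus\{0\}$ lies in the interior of $\mathcal P$. Hence, for every $w\in\mathcal K$, the ball of radius $c|w|$ about $w$ lies in $\mathcal P$.

Let $F=g_p\circ V$ be subharmonic, with $p\ne2$. Almost everywhere, $\nabla V$ has nonnegative inner product with every point of this ball. Thus
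$$c|w|\,|\nabla V(w)|\le w\cdot\nabla V(w)=V(w).$$
It follows that $\log V$ is Lipschitz on the bounded convex section $\mathcal K^\circ\cap\{\ell=1\}$. By homogeneity, $c|w|\le V(w)\le B|w|$ and $|\nabla V|\le B$.

Take smooth probability densities $\phi$ and $\chi$, compactly supported in $\mathcal K^\circ$ and in $(-2,-1)$ respectively. For large $R$, define
$$F_t(w)=\int F(w+tz)\phi(z)\,dz,\qquad \tilde F(w)=\int_0^\infty F_t(w)\,\frac1R\,\chi\!\left(\frac{\log t-\log\ell(w)}R\right)\frac{dt}t.$$
Each $F_t$ is smooth within distance $ct$ of $\mathcal K$, subharmonic, and nondecreasing along $\mathcal P$. Also $F_{st}(sw)=s^{2-p}F_t(w)$. Hence $\tilde F$ is homogeneous of degree $2-p$, and smooth on a conic neighborhood of $\mathcal K\setminus\{0\}$.

We now work on $\mathcal K\cap\{\ell=1\}$, with constants independent of $R$. There $F_t$ and $\nabla F_t$ are bounded for $t\le1$. The first two $w$-derivatives of the weight multiplying $F_t$ have $L^1(dt/t)$ norm $O(1/R)$. Therefore
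$$c\le(2-p)\tilde F\le B,\qquad|\nabla\tilde F|\le B,\qquad \Delta\tilde F\ge-B/R,\qquad a\cdot\nabla\tilde F\ge-B|a|/R\quad(a\in\mathcal P).$$

Write $\tilde F=g_p\circ\tilde V$. Both $\tilde V$ and $|\nabla\tilde V|$ lie between two positive constants, the lower bound on the gradient following from Euler's identity. By (3),
$$\Delta\tilde V\ge(p-1)|\nabla\tilde V|^2/\tilde V-B/R.$$
Adding $B\ell/R$ to $\tilde V$ restores monotonicity along $\mathcal P$. It leaves the Laplacian unchanged, and changes the function and its gradient by $O(1/R)$. The result is a smooth gauge of order at least $p-O(1/R)$. Let $R\to\infty$ and $p\uparrow p^*$. ∎

## APPENDIX D: PROOF OF THEOREM 2

**Claim (1).** Let $C$ be the cycle length of arm 2. We first find an integer $l\ge0$ such that
$$\mathbb E[C\wedge l]\le\tfrac12\mathbb EC\qquad\text{and}\qquad l+1\ge c\big(\bar C(\rho)\vee\epsilon^{-2}\big).\tag{14}$$
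The first inequality holds for $l=\lfloor\mathbb EC/2\rfloor$. It suffices to show that it also holds for $l=\lfloor c\epsilon^{-2}\rfloor$ when $c$ is small.

Let $Y[0]=0$ and $Y[t+1]=(Y[t]+\ell(Z[t]))^+$. By (2), $Y\le\ell(W)$, so the cycle ends at a zero of $Y$. Thus $C=\sigma_1+\dots+\sigma_J$, where the $\sigma_j$ are the i.i.d. gaps between zeros of $Y$. The index $J$ is a stopping time for the system history observed at those zeros. Since $C\wedge l\le\sum_{j\le J}(\sigma_j\wedge l)$, Wald's identity gives
$$\frac{\mathbb E[C\wedge l]}{\mathbb EC}\le\frac{\mathbb E[\sigma_1\wedge l]}{\mathbb E\sigma_1}.$$

Here $\sigma_1$ is the first time that the walk with steps $\ell(Z)$ is nonpositive. A second use of Wald's identity gives $\epsilon(n\cdot\lambda)\,\mathbb E\sigma_1\ge\mathbb E[\ell(Z)^-]\ge c$.

For the numerator, center the steps, which can only increase $\sigma_1$. Stop the centered walk at its first positive time outside $(0,\sqrt l)$. Its steps are bounded and have variance at least $c$. Optional stopping for the walk shows that it exits at the top with probability at most $B/\sqrt l$. Optional stopping for its square then bounds the mean exit time by $B\sqrt l$. Hence $\mathbb E[\sigma_1\wedge l]\le B\sqrt l$. The ratio above is at most $B\epsilon\sqrt l$, and (14) follows.

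Now assign rewards as follows. Arm 1 earns $1/4$ in every slot, and all arms other than 1 and 2 earn nothing. Each cycle of arm 2 draws an independent Bernoulli($\theta$) bit. It earns zero in its first $l$ slots, and the value of the bit in every later slot. By (14), $\theta/2\le r_2\le\theta$.

Let $\mathbb P$ correspond to $\theta=1/8$, and $\mathbb P'$ to $\theta=7/8$. Under $\mathbb P$, arm 1 is best and all gaps are at least $1/8$. Under $\mathbb P'$, arm 2 is best by at least $3/16$.

Let $D$ be the number of slots given to arm 2 up to time $\tau$. Let $N$ be the number of its cycles that reach slot $l+1$ by that time, so that $D\ge(l+1)N$. Thresholds are chosen before each cycle and hence do not depend on its bit. Under $\mathbb P$, this gives
$$\mathrm{Reg}[\tau]\ge\tfrac18\mathbb ED\ge\tfrac{l+1}8\,\mathbb EN.\tag{15}$$

Under $\mathbb P'$, consider a cycle of arm 2 that is capped at $l'$ slots by its threshold or by the horizon. If $l'\le l$, it earns nothing. Otherwise, its expected reward divided by its expected duration is
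$$\frac78\left(1-\frac{\mathbb E[C\wedge l]}{\mathbb E[C\wedge l']}\right)\le r_2.$$
The benchmark earns at least $r_2\tau-O(1)$. This follows from Wald's identity and Lorden's bound $\mathbb EC^2/\mathbb EC$ on the mean overshoot [20]. Summing over cycles gives
$$\mathrm{Reg}'[\tau]\ge\tfrac3{16}\,\mathbb E'[\tau-D]-O(1).\tag{16}$$

By consistency, (15), (16) and Markov's inequality, $\mathbb P(D\le\tau/2)\to1$. Likewise, $\mathbb P'(D\le\tau/2)\le\tau^{a-1}$ eventually, for every $a>0$.

The laws of the history up to time $\tau$ differ only through the revealed bits. By the chain rule, their relative entropy is $\mathbb EN\cdot\mathrm{kl}(1/8,7/8)=\tfrac34\log7\cdot\mathbb EN$. Apply data processing to the event $\{D\le\tau/2\}$, and use $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$. This yields
$$\liminf_{\tau\to\infty}\frac{\mathbb EN}{\log\tau}\ge\frac4{3\log7}.$$
By (15), $\liminf\mathrm{Reg}[\tau]/\log\tau\ge(l+1)/12$. The claim follows from (14).

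**Claim (2).** We use Theorem 1 of [7] in the following form. Suppose that the arms of a stochastic bandit have second moments at most a known $v$. Under robust UCB, the numbers of plays $T_k(j)$ in $j$ rounds satisfy
$$\sum_k\delta_k\,\mathbb ET_k(j)\le\sum_{k\ne k^*}\left(\frac{Bv\log j}{\delta_k}+5\delta_k\right),$$
where $B$ is an absolute constant.

Run this algorithm with one uninterrupted cycle per round, and give it the observation $U_k/\mathbb EC_k$. This observation has mean $r_k$. By (4) and the lower bound of Theorem 1, we may take
$$v=\max_k\frac{\mathbb EC_k^2}{(\mathbb EC_k)^2}\le\epsilon^{p^*-\bar p-o(1)}.$$

At most $\tau$ cycles start by time $\tau$, and their total length is at least $\tau$. By Wald's identity, their expected total reward is at least
$$r_{k^*}\tau-\sum_k\delta_k\,\mathbb EC_k\,\mathbb ET_k(\tau).$$
The reward that falls after time $\tau$ is at most the longest of the first $\tau$ cycle lengths. By (4) and a union bound, that length has mean at most $M\log\tau+O(1)$. The same estimate bounds the benchmark's reward by $r_{k^*}\tau+M\log\tau+O(1)$. Therefore
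$$\limsup_{\tau\to\infty}\frac{\mathrm{Reg}[\tau]}{\log\tau}\le2M+Bv\,\max_k\mathbb EC_k\sum_{k\ne k^*}\frac1{\delta_k}.$$
Since $\delta_k\le1$, the claim follows from (4). ∎
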